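# Limits of restricted complementarity functions on second-order and semidefinite cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima found a restricted NCP-function whose constrained minimization problem has only solutions as KKT points when the Jacobian is a $P_0$-matrix, and which satisfies strict complementarity and a second-order condition at regular nondegenerate solutions. We show that no function has this combination of properties on a nonpolyhedral second-order cone or real positive semidefinite cone. Suppose that a restricted function has only solutions as KKT points for monotone problems. Suppose also that, at nondegenerate solutions, it gives strict complementarity, is twice continuously differentiable, and gives quadratic growth for the projection problem. Then it has a spurious KKT point for a linear problem with a single-valued Lipschitz solution map, and a spurious strict local minimizer for a uniquely solvable analytic perturbation of that problem. Explicit functions show that the monotone class and the Lipschitz class can each be handled separately. For the closure of the Lipschitz class, which on the orthant is the class $P_0$, we prove impossibility assuming only that the gradient of the function in its second argument vanishes solely at complementary pairs.

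**Key words:** Complementarity problem, restricted NCP-function, merit function, second-order cone, semidefinite cone, strict complementarity, globally uniquely solvable property.

## 1. Introduction

Let $K$ be a finite product of half-lines, second-order cones of dimension at least three, and cones of real positive semidefinite matrices. It is a self-dual cone in a Euclidean space $V$. Given a continuously differentiable mapping $F:K\to V$, the complementarity problem asks for $x$ such that

$$\text{[CP]}\qquad x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0 .$$

We call $(x,y)\in K\times K$ *complementary* if $\langle x,y\rangle=0$, and *strictly complementary* if also $x+y\in\operatorname{int}K$.

**Definition 1.1** A *restricted complementarity function* is a function $\phi:K\times V\to[0,\infty)$ that vanishes exactly at the complementary pairs and is continuously differentiable on a neighborhood of $K\times V$.

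Such a function, which need not be separable, turns CP into the problem

$$\min_{x\in K} f(x),\qquad f(x):=\phi(x,F(x)). \tag{1}$$

Throughout, we write $p=\nabla_x\phi(x,y)$ and $z=\nabla_y\phi(x,y)$. With $y=F(x)$, a point $x\in K$ is a KKT point of (1) if

$$\lambda:=p+F'(x)^*z\in K,\qquad\langle\lambda,x\rangle=0. \tag{2}$$

A KKT point is *spurious* if it does not solve CP.

For $K=R^n_+$, conditions excluding spurious points were given by Facchinei and Kanzow [5], Fischer [6] and Solodov [13]. Yamashita and Fukushima [15] proposed the sum over coordinates of

$$\phi_A(a,b)=a[b]_+^3+\tfrac12\big(\sqrt{a^2+b^2}-a-b\big)^2 .$$

It has no spurious point at which $F'(x)$ is a $P_0$-matrix, so it handles both $P$-matrices and monotone mappings. Unlike the squared Fischer–Burmeister function, it also gives strictly complementary multipliers.

Merit functions for monotone problems on semidefinite and second-order cones were developed by Tseng [14] and by Chen and Tseng [2]. Nonmonotone analogues of $P$-matrices on these cones, notably maps with the globally uniquely solvable (GUS) property, are studied in [3, 8, 9, 10, 16]. We ask whether one function can handle both kinds of problems, as $\phi_A$ does. Our answer is negative, so we use a demanding version of the GUS property.

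**Definition 1.2** $\mathcal P$ is the set of linear maps $M$ on $V$ for which there is $\kappa>0$ such that, for both $N=M$ and $N=M^*$,

$$\|(y-\tilde y)-N(x-\tilde x)\|\ge\kappa\|x-\tilde x\| \tag{3}$$

for all complementary pairs $(x,y)$ and $(\tilde x,\tilde y)$.

If $M\in\mathcal P$, then CP with $F(x)=Mx+q$ has exactly one solution for each $q$ (Lemma 2.1), and by (3) this solution is Lipschitz in $q$. On the orthant, $\mathcal P$ is the class of $P$-matrices and its closure $\overline{\mathcal P}$ is the class of $P_0$-matrices [4].

We consider four properties of $\phi$.

- **(P)** Problem (1) has no spurious KKT point when $F(x)=Mx+q$ with $M\in\mathcal P$.
- **(M)** Problem (1) has no spurious KKT point when $F$ is affine and monotone.
- **(SC)** At every strictly complementary pair, $x+p\in\operatorname{int}K$.
- **(SO)** The function $\phi$ is twice continuously differentiable near every strictly complementary pair $(x,y)$. Moreover, for $F(u)=y+u-x$, there is $c>0$ with $f(u)\ge c\|u-x\|^2$ for all $u\in K$ near $x$.

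A complementary pair minimizes $\phi$, so at such a pair

$$z=0,\qquad p\in K,\qquad\langle p,x\rangle=0. \tag{4}$$

Thus (SC) says that nondegenerate solutions of CP are strictly complementary KKT points of (1). Property (SO) asks for second-order growth only in the problem of projecting $x-y$ onto $K$. On the orthant, $\phi_A$ has all four properties [15, Theorem 2.2, Corollary 3.1 and Theorem 3.3].

Two functions will serve for comparison:

(i) $\displaystyle\phi_{RG}(x,y)=\max_{u\in K}\big\{\langle y,x-u\rangle-\tfrac12\|x-u\|^2\big\}$,

(ii) $\phi_B(x,y)=\chi(\langle x,y\rangle)\,\phi_{RG}(x,y)$, where $\chi(t)=t+\sqrt{1+t^2}$.

The first gives Fukushima's regularized gap function [7]. The idea of strengthening a merit function by a function of $\langle x,y\rangle$ is used additively by Luo and Tseng [12]. In (ii) we use it as a factor.

Let $[\cdot]_+$ be the projection onto $K$, and put $w=[x-y]_+$ and $n=[y-x]_+$. Then $(w,n)$ is complementary and $y=n+x-w$. The maximum in (i) is attained at $w$, and

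$$\phi_{RG}=\langle n,x\rangle+\tfrac12\|x-w\|^2,\qquad\nabla_x\phi_{RG}=n,\qquad\nabla_y\phi_{RG}=x-w. \tag{5}$$

Since $x=w$ exactly when $(x,y)$ is complementary, both are restricted complementarity functions.

Our main result, Theorem 3.2, shows that (M), (SC) and (SO) force (P) to fail whenever $K$ is nonpolyhedral. Neither (P) nor (M) alone conflicts with the local properties: $\phi_{RG}$ satisfies (P), (SC) and (SO), while $\phi_B$ satisfies (M), (SC) and (SO). Theorem 2.2 gives an obstruction for the class $\overline{\mathcal P}$ that needs neither (SC) nor (SO). We know of no earlier result that rules out such extensions of the $P_0$ theory irrespective of the formula for $\phi$.

Our notation is as follows. If $K$ is nonpolyhedral, write $K=K_0\times K_R$, where $K_0$ is one nonpolyhedral factor and $K_R$ may be absent. Accordingly $u=(u_0,u_R)$ and $u_0=(u_{11},u_{12},u_{22})$, with $u_{11}\in R$, $u_{12}\in R^m$ and $m\geq1$.

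- In the semidefinite case, these are the blocks of a symmetric matrix of order $m+1$.
- In the second-order case, $u_{22}\in R$, and $K_0$ is given by $u_{11},u_{22}\ge0$ and $\det u_0:=u_{11}u_{22}-\|u_{12}\|^2\ge0$.

In both cases $\langle u_0,v_0\rangle=u_{11}v_{11}+2u_{12}^Tv_{12}+\langle u_{22},v_{22}\rangle$. For $m=1$ the two cones coincide.

## 2. KKT points of the minimization problem

We first construct elements of $\mathcal P$ that send a given vector to a prescribed image. By (2), this is what is needed to produce a KKT point.

**Lemma 2.1**

(a) $\mathcal P$ contains all positive definite maps, so $\overline{\mathcal P}$ contains all monotone linear maps. If $M\in\mathcal P$, $\gamma>0$, and $H$ is a linear bijection with $HK=K$, then $\gamma H^*MH\in\mathcal P$.

(b) A block triangular map on $K_0\times K_R$ belongs to $\mathcal P$ if its diagonal blocks do.

(c) Let $M\in\mathcal P$ have constant $\kappa$. Let $F=M+\Gamma$, where $\Gamma:V\to V$ is continuously differentiable with Lipschitz constant at most $\kappa/2$. Then $F'(u)\in\mathcal P$ for every $u$, and CP for $F+q$ has exactly one solution for every $q$.

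**Proof.** Any two complementary pairs satisfy $\langle x-\tilde x,y-\tilde y\rangle\le0$. Also, $(x,y)\mapsto(Hx,\gamma^{-1}H^{-*}y)$ permutes the complementary pairs. These facts give (a). For (b), apply (3) to the two block rows in succession.

In (c), the map $F'(u)$ and its adjoint satisfy (3) with constant $\kappa/2$. Put $\mathcal N(u)=F([u]_+)-[-u]_+$. By (3),

$$\|\mathcal N(u)-\mathcal N(\tilde u)\|\ge\tfrac\kappa2\|[u]_+-[\tilde u]_+\| .$$

Since $F$ is Lipschitz, the left side also bounds a positive multiple of $\|[-u]_+-[-\tilde u]_+\|$, and hence of $\|u-\tilde u\|$. So $\mathcal N$ is injective with closed range. Its range is open by invariance of domain, so $\mathcal N$ is bijective. The solutions of CP for $F+q$ are the points $[u]_+$ with $\mathcal N(u)=-q$. $\square$

The GUS property of the following maps is known [8, 9]. We prove the estimate (3) directly.

**Lemma 2.2**

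(a) On a semidefinite cone, $X\mapsto AXA^T$ belongs to $\mathcal P$ if $A+A^T\succ0$.

(b) On a second-order cone, put $e=(1,0,1)$. Let $R_\theta$ rotate a plane in $e^\perp$ through the angle $\theta$ and fix the orthogonal complement of that plane. Then $R_\theta\in\mathcal P$ for $|\theta|<\pi$.

**Proof.** Both families are closed under adjoints, so it suffices to treat $N=M$.

(a) For two complementary pairs of matrices,

$$(X-\tilde X)(Y-\tilde Y)=-(X+\tilde X)(Y+\tilde Y),$$

and the spectrum of this product lies in $(-\infty,0]$. If (3) fails for every $\kappa>0$, we normalize and pass to a limit. This gives a symmetric $Z\ne0$ such that the spectrum of $ZAZA^T$ lies in $(-\infty,0]$.

This matrix preserves the range of $Z$. Hence $ZAZA^Tv=-\mu v$ for some $\mu\ge0$ and some real $v\ne0$ in that range. Put $\xi=ZA^Tv$. Multiplying by $v^TA$ gives

$$\xi^TA\xi=-\mu\,v^TAv\le0 .$$

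Therefore $\xi=0$, so $A^Tv$ is orthogonal to the range of $Z$. In particular $v^TA^Tv=0$, a contradiction.

(b) Take an orthogonal basis $e,f_1,\dots,f_k$ of vectors of equal length, with $f_1,f_2$ spanning the plane of rotation. Take real symmetric matrices $S_1,\dots,S_k$ with $S_iS_j+S_jS_i=2\delta_{ij}I$, as in the standard Clifford representation. The map

$$te+\sum v_if_i\ \mapsto\ tI+\sum v_iS_i$$

is a multiple of an isometry and sends the cone into the semidefinite cone. It therefore preserves complementarity. It carries $R_\theta$ to $X\mapsto AXA^T$ with $A=\cos(\theta/2)I+\sin(\theta/2)S_2S_1$. Since $A+A^T=2\cos(\theta/2)I$, part (a) applies. $\square$

On a second-order cone, let $Ju=(u_{22},-u_{12},u_{11})$. Then $J=J^*=J^{-1}$ and $\det u=\frac12\langle u,Ju\rangle$.

**Lemma 2.3** Let $K$ be a second-order cone and let $Z,W\in V$ be nonzero.

(a) If $\langle W,s\rangle=\langle JZ,s\rangle=0$ for some $s\in\operatorname{int}K$, then $GZ=-W$ for some $G\in\overline{\mathcal P}$.

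(b) If $\det W<0$ and $\langle Z,W\rangle^2<4\det Z\det W$, then $GZ=-W$ for some $G\in\mathcal P$.

For $2\times2$ matrices one can take $G(X)=AXA^T$, with $A+A^T\succeq0$ in (a) and $A+A^T\succ0$ in (b).

**Proof.** (a) Choose a positive multiple $H$ of a Lorentz transformation with $HK=K$ and $Hs=e$. Thus $H^*JH=\mu J$ for some $\mu>0$. The vectors $\tilde Z=HZ$ and $\tilde W=H^{-*}W$ lie in $e^\perp$, because

$$\langle\tilde Z,e\rangle=\langle HZ,JHs\rangle=\mu\langle JZ,s\rangle=0,\qquad\langle\tilde W,e\rangle=\langle W,s\rangle=0 .$$

Hence $\gamma R_\theta\tilde Z=-\tilde W$ for some $\gamma>0$ and some rotation with $|\theta|\le\pi$. Take $G=\gamma H^*R_\theta H$.

(b) The quadratic form

$$\det(aW+bJZ)=a^2\det W+ab\langle Z,W\rangle+b^2\det Z$$

is negative definite. So $W$ and $JZ$ span a plane that meets $K$ only at the origin. By separation, some $s\in\operatorname{int}K$ is orthogonal to this plane, and the construction in (a) applies. Since $\tilde Z=-J\tilde Z=-\mu H^{-*}JZ$, the vectors $\tilde Z$ and $\tilde W$ are linearly independent. Thus $|\theta|<\pi$.

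For $2\times2$ matrices, take $H(X)=s^{-1/2}Xs^{-1/2}$. Then $A=\sqrt\gamma\,s^{-1/2}Os^{-1/2}$, where $O$ is a planar rotation through $\pm\theta/2$. $\square$

**Lemma 2.4** Let $(x,y)\in K\times V$ satisfy $z\neq0$. Suppose that $\langle p-\lambda,z\rangle\le0$ for some $\lambda\in K$ with $\langle\lambda,x\rangle=0$. Then $x$ is a spurious KKT point for a monotone affine $F$ with $F(x)=y$.

**Proof.** Put $r=\lambda-p$ and

$$Nu=\|z\|^{-2}\big(\langle z,u\rangle r-\langle r,u\rangle z+\langle r,z\rangle u\big).$$

Then $N$ is monotone and $Nz=r$. Thus (2) holds for $F(u)=y+N^*(u-x)$. By (4), $x$ is not a solution. $\square$

The next theorem shows that (P) and (M) can each be achieved.

**Theorem 2.1** The function $\phi_{RG}$ satisfies (P), and the function $\phi_B$ satisfies (M).

**Proof.** For $\phi_{RG}$, equations (2) and (5) give $(\lambda-n)-M^*(x-w)=0$. Both $(x,\lambda)$ and $(w,n)$ are complementary, so (3) gives $x=w$.

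For $\phi_B$, put $g=\phi_{RG}(x,y)$ and $t=\langle x,y\rangle$, and evaluate $\chi$ and $\chi'$ at $t$. Then

$$p=\chi n+g\chi'y,\qquad z=\chi\,(x-w)+g\chi'x .$$

We have $\langle n,x-w\rangle=\langle n,x\rangle\ge0$ and $\langle y,x-w\rangle\ge g$. Moreover, $\chi'>0$ and $\chi+t\chi'=\chi^2/\sqrt{1+t^2}>0$. If $g>0$, it follows that

$$\langle p,z\rangle\ge g^2\chi'\,(\chi+t\chi')>0 .$$

At a KKT point of a monotone problem, this gives $\langle\lambda,z\rangle>0$. But $\langle\lambda,z\rangle=-\chi\langle\lambda,w\rangle\le0$. Hence $g=0$. $\square$

We now show that the whole class $\overline{\mathcal P}$ cannot be handled. The hypothesis on $\phi$ corresponds to condition C.1 of [15].

**Theorem 2.2** Let $K$ be nonpolyhedral. Let $\phi$ be a restricted complementarity function with $\nabla_y\phi\ne0$ at every pair that is not complementary. Then every $x\in\operatorname{int}K$ is a spurious KKT point of (1) for some affine $F$ with $F'\in\overline{\mathcal P}$.

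**Proof.** Suppose that the assertion fails at $x$, and regard $p$ and $z$ as functions of $y$. By Lemmas 2.4 and 2.1(a),

$$\langle p(y),z(y)\rangle>0\qquad\text{for all }y\ne0. \tag{6}$$

The gradient of a $C^1$ function has local degree one at an isolated critical point that is a local minimizer [1]. Hence $z$ has degree one on the unit ball $B$. By (6) and the linear homotopy, so does $p$.

In the second-order case, let $c_1=(1,0,0)$, $c_2=(0,0,1)$ and $Z=z_0$. In the semidefinite case, let $c_1,c_2$ be the first two diagonal matrix units, and let $Z$ be the leading $2\times2$ block of $z_0$. Choose $0<\varepsilon<\min_{\partial B}\|p\|$ and put

$$W(t)=\varepsilon\big((1-t)c_1-tc_2\big),\qquad0\le t\le1,$$

with zero $R$-component. The homotopy $p(y)-W(t)$ has degree one and no zeros on $\partial B$. By the Leray–Schauder continuation principle [11], its zero set contains a connected set $\Sigma\subset[0,1]\times B$ that meets both $t=0$ and $t=1$.

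Since $p(0)=0$, we have $y\ne0$ on $\Sigma$. By (6),

$$(1-t)\langle z,c_1\rangle-t\langle z,c_2\rangle>0\qquad\text{on }\Sigma .$$

Therefore the continuous function

$$\omega=(1-t)\langle z,c_1\rangle+t\langle z,c_2\rangle$$

is positive on $\Sigma$ where $t=0$ and negative where $t=1$. It vanishes at some $(t,y)\in\Sigma$ with $0<t<1$.

At this point $Z\neq0$, and $s=tc_1+(1-t)c_2$ satisfies $\langle W(t),s\rangle=0$ and $\langle JZ,s\rangle=\omega=0$. Lemma 2.3(a) gives $G\in\overline{\mathcal P}$ with $GZ=-W(t)$. In the semidefinite case, extend $G$ to matrices of order $m+1$ by bordering $A$ with zeros. The extension lies in $\overline{\mathcal P}$, since Lemma 2.2(a) applies to $A+\delta I$ for every $\delta>0$.

Define $M^*u=(Gu_0,0)$. Then $M\in\overline{\mathcal P}$ and $p(y)+M^*z(y)=0$. Thus $x$ is spurious for $F(u)=y+M(u-x)$, a contradiction. $\square$

**Remark.** Since $x$ is interior, the theorem applies to unconstrained merit functions as well. The problem it produces need not have a solution. However, approximating $M$ by elements of $\mathcal P$ gives uniquely solvable problems with bounded data for which $F_k(x)=y\ne0$ is fixed and $\nabla f_k(x)\to0$. For $\phi_A$ on the orthant this is impossible, because the class $P_0$ is closed.

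## 3. Strict complementarity and the second-order condition

Under (SC) and (SO), we can find a counterexample in the open class $\mathcal P$ itself. We first check that these hypotheses can be met.

**Theorem 3.1** The functions $\phi_{RG}$ and $\phi_B$ satisfy (SC) and (SO).

**Proof.** At a complementary pair, both functions have $p=y$, by (5) and $\chi(0)=1$. This gives (SC).

At a strictly complementary pair, $x-y$ has no zero spectral value, so the projection is smooth near $x-y$. For $F(u)=y+u-x$ we have $[u-F(u)]_+=x$, and (5) gives $\phi_{RG}(u,F(u))\ge\frac12\|u-x\|^2$. The additional factor in $\phi_B$ is smooth and positive. $\square$

For the next two lemmas, let $K$ be nonpolyhedral and let $\phi$ satisfy (M), (SC) and (SO). Fix $e_R\in\operatorname{int}K_R$ and the strictly complementary pair

$$\bar x=\big((1,0,0),e_R\big),\qquad\bar y=\big((0,0,I),0\big),$$

where $I=1$ in the second-order case. We use (SC) and (SO) only at this pair. We fix $x=\bar x$ and regard $p$ and $z$ as functions of $y$.

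The elements of $K$ orthogonal to $\bar x$ are those of the form $((0,0,\lambda_{22}),0)$ with $\lambda_{22}\succeq0$. By (4) and (SC), $p(\bar y)$ has this form, with $p_{22}(\bar y)\succ0$. Hence there is $\beta>0$ such that

$$p_{22}(y)\succeq\beta I\qquad\text{for }y\text{ near }\bar y. \tag{7}$$

By (M) and Lemma 2.4, applied with $\lambda=0$ and with arbitrarily large $\lambda$,

$$z(y)\ne0\quad\Longrightarrow\quad\langle p(y),z(y)\rangle>0\ \text{ and }\ z_{22}(y)\preceq0. \tag{8}$$

Let $T=\{d\in V\mid d_{22}=0\}$.

**Lemma 3.1** The maps from $T$ to $T$ given by

$$\Theta(h)=(z_{11},z_{12},z_R)(\bar y+h),\qquad\tilde\Theta(h)=(z_{11},p_{12},z_R)(\bar y+h)$$

vanish at $h=0$ and have the same invertible derivative there.

**Proof.** Both maps vanish at $0$ by (4). For small $d\in T$, put $k=d_{12}/(1+d_{11})$ and

$$x(d)=\big((1+d_{11})(1,k,kk^T),\ e_R+d_R\big),\qquad y(d)=\big((\|k\|^2,-k,I),\ 0\big),$$

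where $kk^T$ is replaced by $\|k\|^2$ in the second-order case. These pairs are complementary. With $Ed=((0,d_{12},0),0)$,

$$x(d)=\bar x+d+O(\|d\|^2),\qquad y(d)=\bar y-Ed+O(\|d\|^2).$$

Let $Q=z'(\bar y)$ be the Hessian of $\phi$ in $y$. Differentiating the identity $\nabla_y\phi(x(d),y(d))=0$ and using the symmetry of second derivatives, we obtain

$$\langle p'(\bar y)h,d\rangle=\langle Qh,Ed\rangle\qquad\text{for all }h\in V,\ d\in T.$$

Taking $d$ with $d=Ed$ shows that $p_{12}$ and $z_{12}$ have the same derivative at $\bar y$.

Now let $F(u)=\bar y+u-\bar x$. Then $F(x(d))-y(d)=d+Ed+O(\|d\|^2)$. Both $\phi$ and $\nabla_y\phi$ vanish at $(x(d),y(d))$, so

$$f(x(d))=\tfrac12\langle d+Ed,Q(d+Ed)\rangle+o(\|d\|^2).$$

The map $d\mapsto d+Ed$ is a bijection of $T$. By (SO), $Q$ is therefore positive definite on $T$. Its compression to $T$ is $\Theta'(0)$, which is thus invertible. $\square$

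The following lemma is the step where strict complementarity is essential.

**Lemma 3.2** Arbitrarily near $\bar y$ there is a point $y$ with the following property. For some unit vector $v\in R^m$ and some $a\in R$, we have $p_{12}=av$, and the numbers

$$\delta=z_{11},\qquad\alpha=p_{11},\qquad b=v^Tz_{12},\qquad\zeta=v^Tz_{22}v$$

satisfy

$$\delta>0,\qquad\alpha>0,\qquad\zeta\le0,\qquad\alpha b+\zeta a\ne0 .$$

In the second-order case, $\zeta$ means $z_{22}$.

**Proof.** Take a small $\delta\in(0,\beta/2]$ and let $h_0=\Theta^{-1}(\delta,0,0)$. Write $\tilde\Theta(h_0)=(\delta,a_0v,0)$ with $v$ a unit vector. Consider the $C^1$ curve

$$y_t=\bar y+\tilde\Theta^{-1}\big(\delta,(a_0+t)v,0\big)$$

for $t$ near $0$. Along it, $z_{11}=\delta$ and $a(t)=a_0+t$, and $\alpha,b,\zeta$ are $C^1$ functions of $t$ with $b(0)=0$. By Lemma 3.1, the derivative of $\Theta\circ\tilde\Theta^{-1}$ is continuous and equals the identity at the origin. Hence $b'(0)\ge\frac12$ when $\delta$ is small enough.

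By (8), $\zeta(t)\le0$. At $t=0$ we have $z_{12}=0$ and $z_R=0$, so (7) and (8) give

$$\delta\alpha(0)>-\langle p_{22},z_{22}\rangle\ge\beta|\zeta(0)| .$$

Consequently

$$\alpha(0)>2|\zeta(0)|. \tag{9}$$

Suppose that $\rho(t)=\alpha(t)b(t)+\zeta(t)a(t)$ vanishes for all small $t$. Then $\zeta(0)a_0=0$. Either $a_0=0$, or the nonpositive function $\zeta$ attains its maximum at $t=0$. In both cases $\zeta'(0)a_0=0$. Therefore

$$0=\rho'(0)=\alpha(0)b'(0)+\zeta(0)\ge\tfrac12\alpha(0)-|\zeta(0)|,$$

contrary to (9). So $\rho(t)\ne0$ for some arbitrarily small $t$, and $\alpha(t)>0$ by continuity. $\square$

We can now prove the main theorem.

**Theorem 3.2** Let $K$ be nonpolyhedral, and let $\phi$ be a restricted complementarity function satisfying (M), (SC) and (SO).

(a) There are $M\in\mathcal P$ and $q\in V$ such that problem (1) for $F(x)=Mx+q$ has a spurious KKT point.

(b) There is a real analytic $F:V\to V$ such that $F'(u)\in\mathcal P$ for every $u$, CP for $F+q$ has exactly one solution for every $q$, and problem (1) for $F$ has a strict local minimizer that does not solve CP.

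**Proof.** (a) Take $y$ as in Lemma 3.2, so close to $\bar y$ that (7) holds and $\phi$ is $C^2$ near $(\bar x,y)$. Put $\rho=\alpha b+\zeta a\neq0$, and for $\tau<0$ let

$$Z=\begin{pmatrix}\delta&b\\b&\zeta\end{pmatrix},\qquad W=\begin{pmatrix}\alpha&a\\a&\tau\end{pmatrix}.$$

Then $\det W<0$. The discriminant of the characteristic polynomial of $ZW$ is

$$\Delta:=\langle Z,W\rangle^2-4\det Z\det W=(\delta\alpha-\zeta\tau)^2+4\rho\,(\delta a+b\tau).$$

If $\zeta<0$, the choice $\tau=\delta\alpha/\zeta$ gives $\Delta=4\delta\rho^2/\zeta<0$. If $\zeta=0$, then $\rho=\alpha b$ with $b\ne0$, and $\Delta\to-\infty$ as $\tau\to-\infty$. In either case we fix $\tau<0$ with $\Delta<0$. This also implies $\det Z<0$.

We claim that there is $G\in\mathcal P$ on the factor $K_0$ such that

$$p_0+Gz_0=(0,0,\lambda_{22}),\qquad\lambda_{22}\succ0. \tag{10}$$

*Second-order case.* Put $W_0=(\alpha,av,\tau)$. Then

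$$\det W_0=\det W<0,\qquad\langle z_0,W_0\rangle=\langle Z,W\rangle,\qquad\det z_0\le\det Z .$$

So Lemma 2.3(b) applies to $z_0$ and $W_0$, and gives $G\in\mathcal P$ with $Gz_0=-W_0$. This proves (10), with $\lambda_{22}=p_{22}-\tau$.

*Semidefinite case with $m\ge2$.* Choose orthonormal coordinates in $R^m$ whose first vector is $v$. Then

$$z_0=\begin{pmatrix}Z&B^T\\B&C\end{pmatrix},$$

and the first row of $p_0$ is $(\alpha,a,0,\dots,0)$. Lemma 2.3(b) gives $A_1$ with $A_1+A_1^T\succ0$ and $A_1ZA_1^T=-W$. Put

$$A=\begin{pmatrix}A_1&0\\-\varepsilon BZ^{-1}&\varepsilon I\end{pmatrix},\qquad\text{so that}\qquad Az_0A^T=\begin{pmatrix}-W&0\\0&\varepsilon^2(C-BZ^{-1}B^T)\end{pmatrix}.$$

The Schur complement of $A_1+A_1^T$ in $A+A^T$ is $2\varepsilon I+O(\varepsilon^2)$. Thus $G(X)=AXA^T$ belongs to $\mathcal P$ for small $\varepsilon>0$. The first row of $p_0+Gz_0$ is zero. Its remaining block is $p_{22}-\tau vv^T+O(\varepsilon^2)$, which is positive definite for small $\varepsilon$ by (7). This proves (10).

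Now define

$$M^*u=\Big(Gu_0,\ u_R-\frac{\langle z_0,u_0\rangle}{\|z_0\|^2}(p_R+z_R)\Big).$$

By Lemma 2.1, $M\in\mathcal P$. Moreover, $\lambda=p+M^*z=((0,0,\lambda_{22}),0)$. Hence $\bar x$ is a KKT point for $F(u)=y+M(u-\bar x)$. It is not a solution, because $z\ne0$.

(b) Keep the vectors $y,p,z,\lambda$ and the map $M$ from (a). Let $\kappa$ be the constant of $M$, and put $\sigma=\kappa/(2\|z\|)$. For $\nu>0$ define

$$F(u)=y+M(u-\bar x)+\sigma\Big(\sqrt{\nu^2+\|u-\bar x\|^2}-\nu\Big)z .$$

The last term has Lipschitz constant at most $\kappa/2$. Lemma 2.1(c) gives the assertions on the Jacobians and on unique solvability.

Let $u\in K$ be near $\bar x$, and put $r=\|u-\bar x\|$. The Lipschitz constant of $F$ is bounded independently of $\nu$. Taylor's theorem for $\phi$ therefore gives a constant $L$, independent of $\nu$, with

$$f(u)-f(\bar x)\ge\langle\lambda,u-\bar x\rangle+\sigma\|z\|^2\big(\sqrt{\nu^2+r^2}-\nu\big)-Lr^2 .$$

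The first term on the right is nonnegative. For $r\le\nu$, the second is at least $\sigma\|z\|^2r^2/(3\nu)$. Thus $\bar x$ is a strict local minimizer when $\nu$ is small enough. $\square$

Together with the results of [15] on $\phi_A$, this gives the following characterization.

**Corollary 3.1** A finite product of half-lines, second-order cones and real positive semidefinite cones admits a restricted complementarity function satisfying (P), (M), (SC) and (SO) if and only if it is an orthant.

**Remark.** The conflict persists if (M) is required only for strictly monotone nonlinear problems that have a solution. Indeed, suppose that $x$ is spurious for a monotone affine $F$. Then it is also spurious for $F(u)+\|u-x\|^2(u-x)$, which is strictly monotone and coercive, and so has exactly one solution.

## 4. Bounded level sets

The remaining property of $\phi_A$ studied in [15] does extend to our cones, together with (M), (SC) and (SO).

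**Theorem 4.1** Suppose that $F$ is monotone on $K$ and that $\hat x,F(\hat x)\in\operatorname{int}K$ for some $\hat x$. Then the function $f(x)=\phi_B(x,F(x))$ has bounded level sets in $K$.

**Proof.** Suppose that $\|x\|\to\infty$ along a sequence in $K$ on which $f$ is bounded. Put

$$g=\phi_{RG}(x,F(x)),\qquad t=\langle x,F(x)\rangle,\qquad r=\|x-\hat x\| .$$

Since $F(\hat x)\in\operatorname{int}K$, there is $\mu>0$ such that eventually

$$\langle F(x),x-\hat x\rangle\ge\langle F(\hat x),x-\hat x\rangle\ge\mu r. \tag{11}$$

For $r\ge\mu$, the point $u=x-\mu(x-\hat x)/r$ lies in $K$. Using it in the definition of $\phi_{RG}$ gives $g\ge\mu^2/2$. Hence $\chi(t)$ is bounded above, and so is $t$. It follows that $D:=\mu r-t\to\infty$.

By (11), $-\langle F(x),\hat x\rangle\ge D$. Using $u=x+D\hat x/\|\hat x\|^2$ now gives $g\ge D^2/(2\|\hat x\|^2)$. Also $\chi(t)\ge\chi(-D)\ge1/(2D+1)$. Therefore

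$$f(x)\ge\frac{D^2}{2\|\hat x\|^2(2D+1)}\to\infty,$$

a contradiction. $\square$

The function $\phi_{RG}$ lacks this property. A constant mapping $F\equiv y\in\operatorname{int}K$ satisfies the hypotheses, while $\phi_{RG}(x,y)\le\frac12\|y\|^2$ for all $x$.

**Remark.** The proof for $\phi_A$ in [15] uses the implication that $ab\to\infty$ forces $a[b]_+^3\to\infty$. This fails for $(a,b)=(t^2,1/t)$, but the boundedness of the level sets is unaffected. On a level set, each $F_i$ is bounded below and $x_i[F_i(x)]_+=O(\|x\|^{2/3})$, which contradicts (11) for large $\|x\|$.

## 5. Concluding remarks

Table 1 collects the results. The last column refers to monotone, strictly feasible problems.

**Table 1: Properties of restricted complementarity functions**

| Cone | Function | (P) | (M) | (SC) | (SO) | Bounded level sets |
|---|---|---|---|---|---|---|
| orthant | $\phi_A$ [15] | yes | yes | yes | yes | yes |
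| nonpolyhedral $K$ | $\phi_{RG}$ | yes | no | yes | yes | no |
| nonpolyhedral $K$ | $\phi_B$ | no | yes | yes | yes | yes |

By Theorem 3.2, no choice of $\phi$ reproduces the first row once $K$ has a nonpolyhedral second-order or semidefinite factor. A function that keeps the two local properties must give up either some monotone problems or some problems with a single-valued Lipschitz solution map.

We have not determined whether (P) and (M) become compatible when (SC) or (SO) is dropped. Theorem 2.2 shows that, for functions whose gradient in $y$ vanishes only at complementary pairs, dropping both still does not recover the closed class $\overline{\mathcal P}$.
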